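\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the Cost of Verifying Commensurability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold $m$-dimensional Gaussian measurements of the same $n$ objects, in coordinate frames whose relationship is unknown. How many bits must they exchange to check that their data sets are correlated? We answer this question up to absolute constants, over all interactive protocols. If the squared canonical correlations sum to at least $m/\nu$, so that order $\nu$ objects suffice when the data are pooled, then the answer is
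\[
\min\{\nu^2,\ \nu\sqrt m+m\nu^2/n\}.
\]
One message attains this, and a hardest case is that of two noisy copies of one process which differ by an unknown isometry. With unlimited samples we also determine the cost for each individual spectrum of canonical correlations, up to a constant factor when the stable rank is at least $\sqrt m$, and up to a factor $\log m$ in all cases.
\end{abstract}

\section{Overview and Outline}

Fishkind, Shen, Park and Priebe \cite{FSPP} ask how far two data sets can be reduced separately when the inference to follow is joint. Their central example is a Governing Board that wants to confirm that two scientists have measured the same process. They show that the natural check, separate principal components analyses followed by a Procrustes fit, can fail even for highly correlated data. This leaves open what a valid check must cost. Here we determine that cost in bits, with no restriction on how the scientists process their data or how often they consult each other.

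Section \ref{tale} gives the answer, Theorem \ref{thm:tale}, for an idealized pair of scientists. Section \ref{general} states and proves the main result, Theorem \ref{thm:main}, which covers arbitrary cross-covariances. Section \ref{illus} draws three consequences, one of them a lower bound for estimating the Procrustean fitting-error itself.

\subsection{Background, and a practical lesson}

The incommensurability phenomenon was named in \cite{PMMA}. The remedies discussed in \cite{FSPP,PMMA} include joint embedding, which requires the data sets to be brought together. For pooled Gaussian data with cross-covariance $\Gamma$, order $\nu=m/\|\Gamma\|_F^2$ observations are needed to test independence \cite{RISW}.

Independence testing under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. The closest work to ours is that of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. They show that order $\rho^{-2}$ bits are necessary and sufficient to detect a correlation $\rho$ between scalars, even with interaction, and this gives a lower bound of order $\nu$ for our problem. Sahasranand and Tyagi \cite{ST} test a vector against a scalar. For two vectors, \cite{RYA} and \cite{TH} study estimation of the cross-covariance; by \cite{RYA}, operator norm accuracy $\epsilon$ costs about $m^2/\epsilon^2$ bits. Dagan and Shamir \cite{DS} treat sparse correlations when the observations, rather than the features, are divided among the parties.

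The bound of \cite{HLPS} holds even when the alternative is known, so it cannot measure the cost of an unknown frame. Averaging over frames removes the first-order term of the likelihood ratio, and the task is to bound what an interactive protocol can extract from the remaining terms. Girish, Sinha, Tal and Wu \cite{GSTW} bound a related second-order quantity for Boolean inputs by $B^{3/2}$ times logarithmic factors, for $B$-bit protocols. Our problem requires bounds proportional to $B$ and to $\sqrt B$.

Several ingredients are borrowed. We move away from the null hypothesis by adding shared random data, as in \cite{HLPS}, and we integrate a second-derivative bound along a path, in the spirit of Raz and Tal \cite{RT}. We use the F\"ollmer drift in the manner of Lehec \cite{Lehec}. Part (a) of Lemma \ref{lem:rect} is a relative of the Gaussian correlation inequality of Chakrabarti and Regev \cite{CR}. Lemma \ref{lem:bessel} is a least squares analogue of the direct sum argument of \cite{BBCR}.

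The practical lesson has two parts. If the sample is barely large enough for the pooled test, then no processing saves more than a constant factor over sending one bit for each entry of the data matrix or of its Gram matrix, whichever is smaller. A larger sample can lower the cost, but by a factor of order at most $\sqrt m$.

\section{A sequel to the Tale of Two Scientists \label{tale}}

On each of $n$ days, two scientists record
\[
{\bf X}^{(i)}=\sqrt\rho\,{\bf Z}^{(i)}+\sqrt{1-\rho}\,{\bf Z}'^{(i)},\qquad
{\bf Y}^{(i)}=W^T\big(\sqrt\rho\,{\bf Z}^{(i)}+\sqrt{1-\rho}\,{\bf Z}''^{(i)}\big),
\]
where the signal and noise vectors are independent and standard Gaussian in $\R^m$. The orthogonal matrix $W$ relates the two instruments, and nobody knows it. This is the Gaussian case of the Tale in \cite[Section 2]{FSPP}, combined with the isometry of \cite[Section 3.4]{FSPP}.

The Board wants to distinguish this situation from the one in which the two data sets are independent. The scientists may exchange any messages they like, and the Board reads them all. If $W$ were known, order $\rho^{-2}$ bits would suffice.

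\begin{theorem} \label{thm:tale}
There is an absolute constant $K$ such that, for $m\ge8$, $0<\rho\le1$ and $n\ge K/\rho^2$, the least number of bits that gives both error probabilities at most $1/3$, for every $W$, is within absolute constant factors of
\[
\min\Big\{\frac1{\rho^4},\ \frac{\sqrt m}{\rho^2}+\frac{m}{n\rho^4}\Big\}.
\]
\end{theorem}

Theorem \ref{thm:tale} is proved in Section \ref{result} as a special case of Theorem \ref{thm:main}. It says that, however long the scientists collect data, not knowing $W$ multiplies the cost by $\min\{\rho^{-2},\sqrt m\}$. In high dimension, the cost is squared.

\section{The relationship between correlation, sample size and communication \label{general}}

\subsection{Preliminaries and the general setting \label{setting}}

Throughout, $c$ and $K$ denote positive absolute constants which may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the operator norm, $\la\cdot,\cdot\ra$ and $|\cdot|$ for the Euclidean inner product and norm (entrywise for matrices), and $\|\cdot\|_p$ for $L^p$ norms. The standard Gaussian measure, in any dimension, is $\gamma$, and all densities are taken with respect to $\gamma$.

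The first scientist holds $X\in\R^{m\times n}$ and the second holds $Y\in\R^{m\times n}$. The pairs of columns $({\bf X}^{(i)},{\bf Y}^{(i)})$ are independent centered Gaussian vectors with covariance
\[
\begin{bmatrix} I_m&\Gamma\\ \Gamma^T&I_m\end{bmatrix},\qquad \|\Gamma\|\le1 .
\]
Thus each data set has been whitened, and the singular values $\sigma_1\ge\dots\ge\sigma_m$ of $\Gamma$ are the canonical correlations.

In a \emph{$B$-bit protocol}, $B\ge1$, the scientists exchange at most $B$ bits, in any number of rounds, using shared and private randomness. The transcript $\Pi$ and the shared randomness determine who speaks next, and also the final verdict $V\in\{0,1\}$. Once the shared randomness is fixed,
\begin{equation}\label{rectangle}
\PP(\Pi=\pi\mid X,Y)=a_\pi(X)\,a'_\pi(Y)
\end{equation}
for functions $a_\pi,a'_\pi$ with values in $[0,1]$. Hence, when $\Gamma=0$, the two data sets are conditionally independent given $\Pi$.

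Let $F(\Gamma)=\PP(V=1)$. This function is smooth for $\|\Gamma\|<1$. It is continuous for $\|\Gamma\|\le1$, by the Hermite expansions of the factors in (\ref{rectangle}). Its first and second derivatives are written $F'(\Gamma)[\cdot]$ and $F''(\Gamma)[\cdot,\cdot]$. For a family $\mathcal C$ of cross-covariances, $B_n(\mathcal C)$ is the least $B$ for which some protocol has $F(0)\le1/3$ and $F\ge2/3$ on $\mathcal C$. Put $B_\infty(\mathcal C)=\min_nB_n(\mathcal C)$.

Jointly Gaussian standard vectors $x,y\in\R^N$ are \emph{$r$-correlated} if their cross-covariance is $rI_N$. For $|r|<1$ their joint density is denoted by $p_r(x,y)$; it is square integrable. We use the following known facts.

\medskip\noindent\emph{The F\"ollmer drift} \cite{Follmer,Lehec}. Let $f$ be a bounded density, with mean $\mu_f=\int xf\,d\gamma$ and entropy $H(f)=\int f\log f\,d\gamma$. Let $\beta$ be a standard Brownian motion. There is a process $u$, adapted to $\beta$, such that $x=\beta_1+\int_0^1u_t\,dt$ has density $f$ and
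\begin{equation}\label{follmer}
\E u_t=\mu_f,\quad \tfrac12\E\!\int_0^1|u_t|^2dt=H(f),\quad
\log f(x)=\int_0^1\la u_t,d\beta_t\ra+\tfrac12\int_0^1|u_t|^2dt .
\end{equation}
(The drift is a smooth function of the current position for $t<1$, so the equation defining it has a strong solution.) Conversely, if any adapted drift $w$ is added to a Brownian motion with invertible covariance $S$, then the law at time $1$ has relative entropy at most $\frac12\E\int_0^1w_t^TS^{-1}w_t\,dt$ with respect to $N(0,S)$.

\medskip\noindent\emph{Gebelein's inequality} \cite{Janson}. If $\beta,\beta'$ are $r$-correlated Brownian motions, then a square integrable function of $\beta$ and one of $\beta'$ have correlation at most $|r|$ in absolute value.

\subsection{The result \label{result}}

\begin{theorem} \label{thm:main}
Let $m\ge8$.

\textup{(a)} For $\nu\ge1$ and $n\ge K\nu$,
\[
B_n\big(\{\Gamma:\|\Gamma\|_F^2\ge m/\nu\}\big)\ \asymp\
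B_n\big(\{\nu^{-1/2}W: W^TW=I_m\}\big)\ \asymp\
\min\Big\{\nu^2,\ \nu\sqrt m+\frac{m\nu^2}n\Big\}.
\]

\textup{(b)} Let $1\ge\sigma_1\ge\dots\ge\sigma_m\ge0$ with $\sigma_1>0$. Let $\mathcal C_\sigma$ be the family of all $\Gamma$ with these singular values, and put $\nu=m/\sum_i\sigma_i^2$. Then
\[
c\min\Big\{\nu^2,\ \nu\sqrt m,\ \frac m{\sigma_1^2}\Big\}\ \le\ B_\infty(\mathcal C_\sigma)\ \le\
K\min\Big\{\nu^2,\ \nu\sqrt m,\ \frac{m\log m}{\sigma_1^2}\Big\}.
\]
In particular, $B_\infty(\mathcal C_\sigma)\asymp\min\{\nu^2,\nu\sqrt m\}$ whenever $\sum_i\sigma_i^2\ge\sqrt m\,\sigma_1^2$.
\end{theorem}

The upper bounds are Propositions \ref{prop:one} and \ref{prop:power} in Section \ref{upper}. For the lower bounds we first establish six lemmas. Lemmas \ref{lem:rect} and \ref{lem:block} concern a single block of rows carrying a correlation of unknown sign. Lemma \ref{lem:marg} shows that a transcript says little about a randomly oriented block, and Lemma \ref{lem:bessel} gives square-root cancellation among blocks. Lemma \ref{lem:hidden} combines these four, and Lemma \ref{lem:haar} passes from one block to a whole isometry.

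\begin{lemma} \label{lem:rect}
Let $f,g$ be bounded densities on $\R^N$. Put $D=1+\log(\|f\|_\infty\|g\|_\infty)$ and $\xi=\la\mu_f,\mu_g\ra$, and let $L(r)=\E f(x)g(y)$ for $r$-correlated $x,y$. Then:

\textup{(a)} $\log L(r)\ge r\xi-4r^2D$ for $|r|\le1/2$;

\textup{(b)} $(\log L)''(s)\ge-64D$ for $|s|\le1/4$;

\textup{(c)} for $|s|\le1/4$ and $0<\delta\le1/8$,
\[
|L''(s)|\le K(D+\delta^2D^2)L(s)+K\delta^{-2}\big(L(s+\delta)+L(s-\delta)\big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:rect}:}
(a) Put $H=H(f)+H(g)\le D$. By (\ref{follmer}), $|\xi|\le H$. Drive the F\"ollmer drifts $u$ and $v$ of $f$ and $g$ by $r$-correlated Brownian motions. The two endpoints have densities $f$ and $g$. Their joint law has relative entropy at most $(H-r\int_0^1\E\la u_t,v_t\ra dt)/(1-r^2)$ with respect to the $r$-correlated Gaussian law. Gebelein's inequality, applied to each coordinate, gives
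\[
|\E\la u_t,v_t\ra-\xi|\le\tfrac12|r|\,(\E|u_t|^2+\E|v_t|^2).
\]
The Gibbs variational principle therefore yields
\[
\log L(r)\ge H-\frac{H-r\xi+r^2H}{1-r^2}=r\xi+\frac{r^3\xi-2r^2H}{1-r^2}\ge r\xi-4r^2D .
\]

(b) Let $|s|,|\delta|\le1/4$. An $(s+\delta)$-correlated pair can be written as $x=(x'+x'')/\sqrt2$, $y=(y'+y'')/\sqrt2$, where $(x',y')$ is $2s$-correlated and $(x'',y'')$ is an independent $2\delta$-correlated pair. Define
\[
\alpha(x')=\int f\Big(\frac{x'+z}{\sqrt2}\Big)d\gamma(z),\qquad
f_*(z)=\frac1{\alpha(x')}f\Big(\frac{x'+z}{\sqrt2}\Big),
\]
and define $\alpha'(y')$ and $g_*$ in the same way from $g$. Let $D_*,\xi_*,L_*$ be the quantities of the lemma for the pair $f_*,g_*$. Let $Q$ be the law of $(x',y')$ reweighted by $\alpha\alpha'/L(s)$, which is a probability measure. Then
\begin{equation}\label{split}
L(s+\delta)=L(s)\,\E_QL_*(2\delta).
\end{equation}
Since $D_*=D-\log(\alpha\alpha')$, part (a) gives $\E_Qe^{D_*}=e^D/L(s)\le e^{2D}$. Hence
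\begin{equation}\label{Dstar}
\E_QD_*\le2D,\qquad \E_QD_*^2\le KD^2 .
\end{equation}
Apply Jensen's inequality and part (a) to (\ref{split}), once with $\delta$ and once with $-\delta$. Adding the results gives $\log L(s+\delta)+\log L(s-\delta)-2\log L(s)\ge-64\delta^2D$, which proves (b).

(c) First take $s=0$, and allow $\delta\le1/4$. Let $\Sigma_f=\int(xx^T-I)f\,d\gamma$. Mehler's formula gives $L''(0)=\la\Sigma_f,\Sigma_g\ra$. A Gaussian maximizes differential entropy for given second moments, so the eigenvalues $\lambda>-1$ of $\Sigma_f$ satisfy $\sum(\lambda-\log(1+\lambda))\le2H(f)$. Split $\Sigma_f=\Sigma_f^0+\Sigma_f^+$ spectrally, with $\Sigma_f^+$ carrying the eigenvalues above $2$. Then $\|\Sigma_f^0\|\le2$, $\|\Sigma_f^0\|_F^2\le KD$ and $\operatorname{trace}\Sigma_f^+\le KD$, and likewise for $g$. Consequently
\begin{equation}\label{second}
|L''(0)|\le KD+\la\Sigma_f^+,\Sigma_g^+\ra .
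\end{equation}

Suppose $(x',x'')$ has density $f((x'+x'')/\sqrt2)$. Then $x'$ has density $\alpha$, and
\[
\E x'x'^T=I+\tfrac12\Sigma_f,\qquad \E x''x'^T=\tfrac12\Sigma_f,\qquad \E[x''\mid x']=\mu_{f_*}.
\]
The second moment matrix of the conditional mean dominates that of the best linear predictor, so
\[
\E_Q\,\mu_{f_*}\mu_{f_*}^T\ \succeq\ \tfrac14\Sigma_f^2\big(I+\tfrac12\Sigma_f\big)^{-1}\ \succeq\ \tfrac14\Sigma_f^+ .
\]
The same holds for $g$, and $x',y'$ are independent under $Q$ because $s=0$. Thus $\la\Sigma_f^+,\Sigma_g^+\ra\le16\,\E_Q\xi_*^2$.

Put $w=2\delta|\xi_*|-16\delta^2D_*$. Part (a) gives $e^w\le L_*(2\delta)+L_*(-2\delta)$, and $\max(w,0)^2\le2e^w$ gives $4\delta^2\xi_*^2\le4e^w+512\delta^4D_*^2$. By (\ref{split}) and (\ref{Dstar}),
\[
\E_Q\xi_*^2\le\delta^{-2}\big(L(\delta)+L(-\delta)\big)+K\delta^2D^2 .
\]
Together with (\ref{second}), this proves (c) at $s=0$. For general $s$, equation (\ref{split}) gives $L''(s)=4L(s)\E_QL_*''(0)$. Apply the case just proved to $L_*$, with $2\delta$ in place of $\delta$, and use (\ref{split}) and (\ref{Dstar}) again. $\qed$

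\medskip
From now on let $h_r=\frac12(p_r+p_{-r})-1$. This is the centered likelihood ratio of a correlation $r$ with a random sign.

\begin{lemma} \label{lem:block}
Let $x,y$ be independent standard Gaussian vectors in $\R^N$. Suppose that, given a random element $\Omega$, they are conditionally independent with densities $f$ and $g$. Suppose also that $\E f(x)^{1/b}\le25$ and $\E g(y)^{1/b}\le25$ for some $b\ge1$. There is an absolute constant $c_1>0$ such that $r^2b\le c_1$ implies
\[
\big\|\E[h_r(x,y)\mid\Omega,y]\big\|_2\le Kr^2b .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:block}:}
Let $Z=\E[h_r(x,y)\mid\Omega,y]$, and fix $t>0$. Enlarge $\Omega$ to $\widetilde\Omega=(\Omega,i,j,\eta)$, where
\[
i=\lceil b^{-1}\log_+f(x)\rceil,\qquad j=\lceil b^{-1}\log_+g(y)\rceil,\qquad \eta=\sign(Z){\bf 1}_{|Z|>t}.
\]
Given $\Omega$, the label $i$ depends only on $x$, and $(j,\eta)$ only on $y$. So $x$ and $y$ are conditionally independent given $\widetilde\Omega$, with densities $\tilde f\le e^{bi}/\PP(i\mid\Omega)$ and $\tilde g\le e^{bj}/\PP(j,\eta\mid\Omega)$. By Markov's inequality, $\PP(j=l)\le25e^{1-l}$. Hence, by Jensen's inequality,
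\[
\E\|\tilde g\|_\infty^{1/(4b)}\le\sum_{l\ge0}\sum_{k=-1}^1e^{l/4}\,\E\,\PP(j=l,\eta=k\mid\Omega)^{3/4}\le K ,
\]
and similarly for $\tilde f$. Let $D$ and $L$ be as in Lemma \ref{lem:rect} for the random pair $\tilde f,\tilde g$. We have shown that $\E e^{D/(8b)}\le K$. Also $L(s)=\E[p_s(x,y)\mid\widetilde\Omega]$, so $\E L(s)=1$ for all $|s|<1$.

By Lemma \ref{lem:rect}(b), the function $\log L(s)+32Ds^2$ is convex on $[-\frac14,\frac14]$, and it vanishes at $0$. Thus $L(s)^{16}\le L(16s)e^{KDs^2}$ for $|s|\le1/64$. Let $\delta=\sqrt{c_1/b}$, with $c_1$ small. For $|s|\le2\delta$, the Cauchy--Schwarz inequality gives
\[
\E L(s)^8\le\big(\E L(16s)\big)^{1/2}\big(\E e^{KDs^2}\big)^{1/2}\le K .
\]
Since $\|D+\delta^2D^2\|_8\le Kb$, Lemma \ref{lem:rect}(c) now gives $\|L''(s)\|_4\le Kb$ for $|s|\le\delta$. By Taylor's formula with integral remainder,
\[
\widetilde Z:=\E[h_r(x,y)\mid\widetilde\Omega]=\tfrac12\big(L(r)+L(-r)\big)-1
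\quad\text{satisfies}\quad\|\widetilde Z\|_4\le Kr^2b .
\]
Finally, $\eta$ is a function of $(\Omega,y)$ and also a function of $\widetilde\Omega$. Therefore
\[
t\,\PP(|Z|>t)\le\E\eta Z=\E\eta h_r=\E\eta\widetilde Z\le Kr^2b\;\PP(|Z|>t)^{3/4}.
\]
So $\PP(|Z|>t)\le(Kr^2b/t)^4$ for every $t>0$, and integration completes the proof. $\qed$

\medskip
A \emph{$d$-frame} in $\R^m$ is an $m\times d$ matrix with orthonormal columns.

\begin{lemma} \label{lem:marg}
Let $X\in\R^{m\times n}$, $m\ge2$, have a density $f\le e^D$. Let $O$ be an independent uniform $d$-frame, $d\in\{1,2\}$, and let $f_O$ be the density of $O^TX$ given $O$. If $0<\lambda\le3$ and $\lambda D\le m/800$, then $\E f_O(O^TX)^\lambda\le25$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:marg}:}
Represent $X$ by its F\"ollmer drift $u$, independently of $O$. Put
\[
\mathcal E=\tfrac12\int_0^1|u_t|^2dt,\qquad A=\tfrac12\int_0^1|O^Tu_t|^2dt,\qquad M=\int_0^1\la O^Tu_t,O^Td\beta_t\ra .
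\]
The exponential supermartingale gives $\E\exp(-\frac12\int\la u,d\beta\ra-\frac14\mathcal E)\le1$, while (\ref{follmer}) gives $\int\la u,d\beta\ra\le D-\mathcal E$. Hence $\E e^{\mathcal E/4}\le e^{D/2}$, and the event $G=\{\mathcal E\le14D\}$ has $\PP(G^c)\le e^{-3D}$.

Let $\zeta=|O^Te_1|^2$. Its beta distribution gives $\E\zeta^k\le k!\,(2/m)^k$. Given the path $u$, diagonalizing $\int u_tu_t^Tdt$ expresses $A$ as $\mathcal E$ times a convex combination of variables distributed as $\zeta$. By convexity, $\E[e^{14\lambda A};G]\le\E e^{196\lambda D\zeta}\le2$. Since $2\lambda+4\lambda^2\le14\lambda$,
\begin{equation}\label{mgf}
\E[e^{\lambda(M+A)};G]\le\big(\E e^{2\lambda M-4\lambda^2A}\big)^{1/2}\big(\E[e^{14\lambda A};G]\big)^{1/2}\le\sqrt2 .
\end{equation}

Apply Girsanov's theorem to the drift $O^Tu$, stopped when its energy reaches a given level, and let the level tend to infinity. This gives $\E[\varphi(O^TX)e^{-M-A}\mid O]\le\int\varphi\,d\gamma$ for all $\varphi\ge0$, and so
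\[
\E[e^{-M-A}\mid O,O^TX]\le1/f_O(O^TX).
\]
Let $q=\PP(G\mid O,O^TX)$. Jensen's inequality for $t\mapsto t^{-\lambda}$ yields
\[
\E[e^{\lambda(M+A)};G\mid O,O^TX]\ge q^{1+\lambda}f_O(O^TX)^\lambda .
\]
By (\ref{mgf}), the event $q\ge1/2$ contributes at most $16\sqrt2$ to $\E f_O(O^TX)^\lambda$. Its complement has probability at most $2e^{-3D}$, and $f_O\le e^D$, so it contributes at most $2$. $\qed$

\begin{lemma} \label{lem:bessel}
Let $x_1,\dots,x_J,y_1,\dots,y_J$ be independent, and suppose that the two sequences $(x_j)$ and $(y_j)$ are conditionally independent given $\Pi$. For each $j$, let $\phi_j$ be a centered, square integrable function of $(x_j,y_j)$, and let $\Omega_j=(\Pi,x_{<j},y_{>j})$. Then
\[
\Big\|\E\Big[\sum_j\phi_j\,\Big|\,\Pi\Big]\Big\|_2^2\le\sum_j\Big(\|\E[\phi_j\mid\Omega_j,y_j]\|_2^2+\|\E[\phi_j\mid\Omega_j,x_j]\|_2^2\Big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:bessel}:}
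Consider the orthogonal projections
\[
P_j=\E[\,\cdot\mid\Pi,x_{\le j},y_1,\dots,y_J],\qquad Q_j=\E[\,\cdot\mid\Pi,x_1,\dots,x_J,y_{\ge j}].
\]
They all commute, by conditional independence. So the operators $\Delta_j=(P_j-P_{j-1})(Q_j-Q_{j+1})$ are projections, orthogonal to one another and to $\E[\,\cdot\mid\Pi]$. The first factor of $\Delta_j$ annihilates $\phi_i$ for $i<j$, and the second annihilates $\phi_i$ for $i>j$. The $\phi_j$ are orthogonal, so Bessel's inequality bounds the left side in the lemma by $\sum_j(\|\phi_j\|_2^2-\|\Delta_j\phi_j\|_2^2)$.

Now $\Delta_j\phi_j=(I-P_{j-1})(I-Q_{j+1})\phi_j$, so the $j$th summand is at most $\|P_{j-1}\phi_j\|_2^2+\|Q_{j+1}\phi_j\|_2^2$. By conditional independence, $P_{j-1}\phi_j=\E[\phi_j\mid\Omega_j,y_j]$ and $Q_{j+1}\phi_j=\E[\phi_j\mid\Omega_j,x_j]$. $\qed$

\begin{lemma} \label{lem:hidden}
Let $m\ge4$ and $d\in\{1,2\}$, and fix an orthogonal $R\in\R^{d\times d}$. Let $O$ be a uniform $d$-frame and $\varepsilon$ an independent uniform sign. If $0\le r\le1$ and $r^2B\le cm$, then every $B$-bit protocol, for every $n$, satisfies
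\[
\big|\E F(\varepsilon r\,ORO^T)-F(0)\big|\le K\,\frac{r^2}m\sqrt{B+\frac{B^2}m}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:hidden}:}
By continuity we may take $r<1$. Call the left side $\theta$. We first prove
\begin{equation}\label{coarse}
\theta\le K\frac{r^2}{\sqrt m}\Big(1+\frac Bm\Big).
\end{equation}
It suffices to do so for deterministic protocols. Modify such a protocol by having each scientist decide privately, with probability $1/2$, to send fair coin flips throughout. If either does so, the law of $\Pi$ does not depend on $\Gamma$. So the modification divides $\theta$ by $4$, and the factors in (\ref{rectangle}) now lie in $[2^{-B-1},1]$.

Work under $\Gamma=0$. Let $J=\lfloor m/4\rfloor$, and let $O_1,\dots,O_J$ be consecutive $d$-frames taken from a Haar orthogonal matrix, independent of $(X,Y,\Pi)$. Put $x_j=O_j^TX$, $y_j=RO_j^TY$ and $\phi_j=h_r(x_j,y_j)$. The likelihood ratio of the cross-covariance $\pm rO_jRO_j^T$ is $p_{\pm r}(x_j,y_j)$, so
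\begin{equation}\label{avg}
\frac\theta4=\frac1J\Big|\E\,V\sum_j\phi_j\Big|\le\frac1J\Big\|\E\Big[\sum_j\phi_j\,\Big|\,\Pi,O_1,\dots,O_J\Big]\Big\|_2 .
\end{equation}

Let $\Omega_j$ consist of the frames together with $(\Pi,x_{<j},y_{>j})$. Given $\Omega_j$, the blocks $x_j$ and $y_j$ are independent, with densities $f_j$ and $g_j$, say. Given only $(\Pi,O_{<j},x_{<j})$, the part of $X$ orthogonal to $O_{<j}$ has at least $m/2$ rows and has density at most $2^{B+1}\le e^{2B}$. The frame $O_j$ is independent of this part and uniform in its space, and $f_j$ is the corresponding marginal density. The same holds for $Y$, given $(\Pi,O_{>j},y_{>j})$. By Lemma \ref{lem:marg},
\begin{equation}\label{renyi}
\E f_j(x_j)^\lambda\le25\ \text{ and }\ \E g_j(y_j)^\lambda\le25\qquad\text{for }0<\lambda\le\min\Big\{3,\frac m{3200B}\Big\}.
\end{equation}

Let $b=1+3200B/m$. We claim that $\|\E[\phi_j\mid\Omega_j,y_j]\|_2\le Kr^2b$. If $r^2b\le c_1$, this is Lemma \ref{lem:block}. Otherwise, for small enough $c$, the hypothesis $r^2B\le cm$ forces $r^2\ge c_1/2$ and then $B\le m/9600$. So (\ref{renyi}) holds with $\lambda=3$, that is, $\E\int f_j^4d\gamma\le25$ and $\E\int g_j^4d\gamma\le25$. The operator $T_{\pm r}$ with kernel $p_{\pm r}$ is a contraction on $L^4(\gamma)$, so
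\[
\E\int g_j\,(T_{\pm r}f_j)^2d\gamma\le\Big(\E\int g_j^2\,d\gamma\Big)^{1/2}\Big(\E\int f_j^4\,d\gamma\Big)^{1/2}\le K .
\]
Since $r^2b>c_1$, the claim holds in this case too. By symmetry it also holds with $x_j$ in place of $y_j$. Lemma \ref{lem:bessel}, applied conditionally on the frames, bounds (\ref{avg}) by $Kr^2b/\sqrt J$. This proves (\ref{coarse}).

Inequality (\ref{coarse}) gives the lemma when $B>cm$. Suppose $B\le cm$. Run the original protocol on $\ell=\lfloor cm/B\rfloor$ disjoint samples of size $n$. Before each run, apply a fresh shared Haar orthogonal matrix to both data sets, and a fresh random sign to the first. The verdicts are then independent Bernoulli variables. Their mean is $F(0)$ when $\Gamma=0$, and it is $\E F(\varepsilon rORO^T)$ under each of the alternatives. The total variation distance between these two product laws is at least an absolute constant times $\min\{1,\theta\sqrt\ell\}$. So (\ref{coarse}), applied to the best test based on the $\ell$ verdicts, gives $\min\{1,\theta\sqrt\ell\}\le Kr^2/\sqrt m$. Here $m\ge1/c$, and decreasing $c$ does not affect the constant in (\ref{coarse}), so we may assume that the right side is less than $1$. Therefore $\theta\le Kr^2\sqrt B/m$. $\qed$

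\begin{lemma} \label{lem:haar}
Let $m\ge4$, let $\Lambda\in\R^{m\times m}$ have $\|\Lambda\|\le1$, and let $W$ be a Haar orthogonal matrix. Every $B$-bit protocol on $n$ observations satisfies
\[
|\E F(\Lambda W)-F(0)|\le K\|\Lambda\|^2\,\Psi,\qquad\text{where }\ \Psi=\sqrt{B\Big(1+\frac{\min\{n,B\}}m\Big)} .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:haar}:}
Let $A=ORO^T$, where $O$ is a uniform $2$-frame and $R$ is the rotation through a right angle. Then $A$ is antisymmetric, and invariance under signed permutations gives
\begin{equation}\label{Amom}
\E A^2=-\frac2mI_m,\qquad \E\la A,M\ra\la A,M'\ra=\frac2{m(m-1)}\la M-M^T,M'\ra .
\end{equation}
We first show that every $B$-bit protocol on $n$ observations satisfies
\begin{equation}\label{hess}
|\E F''(0)[A,A]|\le K\Psi/m .
\end{equation}
When $B\le n$, this follows from Lemma \ref{lem:hidden} by letting $r\to0$.

For $n<B$ we use the first-order bound
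\begin{equation}\label{first}
|\E\,V\la M,XY^T\ra|\le6\|M\|\sqrt B\qquad(\Gamma=0),
\end{equation}
which is in essence the bound of \cite{HLPS}. To verify it, we may assume by convexity that $M$ is orthogonal and the protocol is deterministic. Apply Lemma \ref{lem:rect}(a) to the densities of $X$ and $MY$ given $\Pi$. Then $\xi=\E[\la M,XY^T\ra\mid\Pi]$, $\E D\le2B$, and $\E e^{r|\xi|-4r^2D}\le\E L(r)+\E L(-r)=2$. Jensen's inequality with $r=1/(2\sqrt B)$ gives $\E|\xi|\le6\sqrt B$, and hence (\ref{first}).

Now write $X=(X'+X'')/\sqrt2$ and $Y=(Y'+Y'')/\sqrt2$, where $(X',Y')$ and $(X'',Y'')$ are independent pairs with cross-covariances $2sA$ and $2tA$. Differentiating $F((s+t)A)$ once in $s$ and once in $t$, at zero, gives
\[
F''(0)[A,A]=4\,\E\big[V\la A,X'Y'^T\ra\la A,X''Y''^T\ra\,\big|\,A\big].
\]
Average over $A$ by (\ref{Amom}), and apply (\ref{first}) conditionally on $(X',Y')$. The result is at most $Km^{-2}\sqrt B\,\E\|X'Y'^T\|$ in absolute value. The usual bound on the norm of a Gaussian matrix gives $\E\|X'Y'^T\|\le2\sqrt m(\sqrt m+\sqrt n)$. This completes the proof of (\ref{hess}).

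Next fix $\Gamma$ with $0<\|\Gamma\|\le1/2$, and put $G=\Gamma/\|\Gamma\|$. Given data $(X,Y)$ with cross-covariance $\Delta$, the scientists can use shared randomness to generate a pair $(X',Y')$ with cross-covariance $2\Gamma$ and an independent standard Gaussian matrix $Z$. They can then run the protocol on
\[
\big(X'+GX+(I-GG^T)^{1/2}Z\big)/\sqrt2\quad\text{and}\quad(Y'+Y)/\sqrt2 .
\]
This is a $B$-bit protocol on $n$ observations, and its verdict is $1$ with probability $F(\Gamma+G\Delta/2)$. Applying (\ref{hess}) to it gives
\begin{equation}\label{hess2}
|\E F''(\Gamma)[\Gamma A,\Gamma A]|\le K\|\Gamma\|^2\Psi/m .
\end{equation}

Since $\Psi\ge1$, we may assume that $\|\Lambda\|\le1/2$. Let $\psi(t)=\E F(t\Lambda W)$ for $0\le t\le1$, with $W$ independent of $A$. By invariance of Haar measure, $\E F(t\Lambda We^{sA})$ does not depend on $s$. Differentiate it twice at $s=0$, and write $\Gamma=t\Lambda W$. By (\ref{Amom}),
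\[
0=\E F''(\Gamma)[\Gamma A,\Gamma A]+\E F'(\Gamma)[\Gamma A^2]=\E F''(\Gamma)[\Gamma A,\Gamma A]-\frac2m\,t\,\psi'(t).
\]
By (\ref{hess2}), $|\psi'(t)|\le Kt\|\Lambda\|^2\Psi$. Integrating over $[0,1]$ proves the lemma. $\qed$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}:}
(a) The second family is contained in the first, and Proposition \ref{prop:one} gives the upper bound for the first. If a protocol succeeds on the second family, then Lemma \ref{lem:haar} with $\Lambda=\nu^{-1/2}I_m$ gives
\[
B+\frac{B\min\{n,B\}}m\ge c\nu^2 .
\]
So either $B\ge c\nu^2$, or both $B^2\ge cm\nu^2$ and $Bn\ge cm\nu^2$. This is the lower bound.

(b) The upper bound follows from Propositions \ref{prop:one} and \ref{prop:power}. For the lower bound we may assume that $\sigma_1^2B\le cm$. Let $(u_i)$ and $(v_i)$ be independent uniform orthonormal bases of $\R^m$, and put $\Gamma_i=\sum_{l\le i}\sigma_lu_lv_l^T$, so that $\Gamma_0=0$ and $\Gamma_m\in\mathcal C_\sigma$. Let $k=\lfloor m/2\rfloor$ and $\Phi=\sqrt{B+B^2/m}$.

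Condition on the first $i$ pairs $(u_l,v_l)$, where $0\le i\le k$. Let $P$ and $Q$ be independent uniform $(m-i)$-frames spanning the orthogonal complements of $u_1,\dots,u_i$ and of $v_1,\dots,v_i$. The scientists can generate the data in the first $i$ pairs of directions from shared randomness. Hence, for fixed $P$ and $Q$, the function $\Delta\mapsto F(\Gamma_i+P\Delta Q^T)$ belongs to a $B$-bit protocol in dimension $m-i\ge m/2$.

For $i<k$, the matrix $u_{i+1}v_{i+1}^T$ has the conditional law of $\varepsilon POO^TQ^T$, with $O$ a uniform unit vector. Lemma \ref{lem:hidden} with $d=1$ gives
\[
|\E F(\Gamma_{i+1})-\E F(\Gamma_i)|\le K\sigma_{i+1}^2\Phi/m .
\]
For $i=k$, the matrix $\Gamma_m-\Gamma_k$ has the conditional law of $P\Lambda WQ^T$, where $\Lambda=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_m)$ and $W$ is Haar. Since $\sigma_{k+1}^2\le2/\nu$, Lemma \ref{lem:haar} gives $|\E F(\Gamma_m)-\E F(\Gamma_k)|\le K\Phi/\nu$. Summing these bounds,
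\[
|\E F(\Gamma_m)-F(0)|\le\frac K\nu\sqrt{B+\frac{B^2}m}.
\]
For a successful protocol the left side is at least $1/3$, so $B\ge c\min\{\nu^2,\nu\sqrt m\}$. The last assertion of the theorem holds because its hypothesis says that $\nu\sqrt m\le m/\sigma_1^2$. $\qed$

\medskip
In Section \ref{tale} the cross-covariance is $\rho W$. So Theorem \ref{thm:tale} is Theorem \ref{thm:main}(a) with $\nu=\rho^{-2}$. $\qed$

\subsection{Protocols that attain the bounds \label{upper}}

The first two protocols use one-bit versions of the numerator of Escoufier's RV coefficient \cite{Escoufier}, with its diagonal terms removed.

\begin{proposition} \label{prop:one}
For $\nu\ge1$ and $n\ge K\nu$, a single message of at most $K\min\{\nu^2,\ \nu\sqrt m+m\nu^2/n\}$ bits, followed by a one-bit verdict, distinguishes $\Gamma=0$ from all $\Gamma$ with $\|\Gamma\|_F^2\ge m/\nu$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{prop:one}:}
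In both protocols, the second scientist averages a symmetric kernel $\kappa_{ij}$ over all pairs among the first $n'\le n$ observations. Let $\mu=\E\kappa_{12}$, $\zeta_1=\E\,\E[\kappa_{12}\mid{\bf X}^{(1)},{\bf Y}^{(1)}]^2$ and $\zeta_2=\E\kappa_{12}^2$. The average has mean $\mu$ and variance at most $4\zeta_1/n'+4\zeta_2/n'^2$. Both kernels have $\mu=\zeta_1=0$ when $\Gamma=0$. Put $\tau=\|\Gamma\|_F$.

\emph{Signs of the Gram matrix.} The first scientist sends $\sign\la{\bf X}^{(i)},{\bf X}^{(j)}\ra$ for all pairs, and $\kappa_{ij}$ is this sign times $\la{\bf Y}^{(i)},{\bf Y}^{(j)}\ra$. Then $\zeta_2=m$. With $e={\bf X}^{(1)}/|{\bf X}^{(1)}|$,
\[
\E[\kappa_{12}\mid{\bf X}^{(1)},{\bf Y}^{(1)}]=\sqrt{2/\pi}\;e^T\Gamma\,{\bf Y}^{(1)} .
\]
Given ${\bf X}^{(1)}$, the variable $e^T\Gamma{\bf Y}^{(1)}$ has mean $|{\bf X}^{(1)}|\,|\Gamma^Te|^2$ and variance at most $|\Gamma^Te|^2$. Hence $\mu\ge c\tau^2/\sqrt m$ and $\zeta_1\le(3\tau^4+\tau^2)/m$. By Chebyshev's inequality, the threshold $10\sqrt m/n'$ works once $n'$ is a large enough multiple of $\nu$. This uses at most $K\nu^2$ bits.

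\emph{Signs of a few rows.} The first scientist draws a uniform $\ell$-frame $O$ and sends the sign vectors $S_i=\sign(O^T{\bf X}^{(i)})$. Let $\kappa_{ij}=\la S_i,S_j\ra\la{\bf Y}^{(i)},{\bf Y}^{(j)}\ra$. Given $O$, we have $\mu=(2/\pi)\|O^T\Gamma\|_F^2$, and the Cauchy--Schwarz inequality gives $\zeta_2\le6\ell m$. The second moment matrix of $S_1\otimes{\bf Y}^{(1)}$ has Frobenius norm $\sqrt{\zeta_2}$, so $\zeta_1\le\mu\sqrt{\zeta_2}$. Thus the threshold $30\sqrt{\ell m}/n'$ has both error probabilities at most $1/10$ whenever $\mu\ge K\sqrt{\ell m}/n'$.

The ratio $\|O^T\Gamma\|_F^2/(\ell\tau^2)$ is a convex combination of variables, each distributed as a squared coordinate of a uniform unit vector. Each is below $2t/m$ with probability at most $K\sqrt t$. The combination is below $t/m$ only if half of its weight lies on such variables. By Markov's inequality, $\mu\ge c\ell/\nu$ with probability at least $9/10$. It therefore suffices that $\ell n'^2\ge Km\nu^2$. Take $n'=\min\{n,\lceil\nu\sqrt{Km}\rceil\}$ and $\ell=\lceil Km\nu^2/n'^2\rceil$. Then $\ell\le m$ when $n/\nu$ is large enough, and the message length $\ell n'$ is of order at most $\nu\sqrt m+m\nu^2/n$. $\qed$

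\medskip
The third protocol is a noisy power method; compare \cite{HP}.

\begin{proposition} \label{prop:power}
For $m\ge8$, $B_\infty(\mathcal C_\sigma)\le Km\log m/\sigma_1^2$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{prop:power}:}
Let $K_0$ be a large constant. There are $T=\lceil\log_2(K_0m)\rceil$ rounds, each using $b=\lceil K_0^2m/\sigma_1^2\rceil$ fresh observations. The speaker holds a unit vector $a$, which is initially uniform. If she is the first scientist, she sends $S_i=\sign\la a,{\bf X}^{(i)}\ra$, and the listener forms
\[
z=b^{-1/2}\sum_iS_i{\bf Y}^{(i)}=\omega\,\Gamma^Ta+w,\qquad \omega=b^{-1/2}\sum_i|\la a,{\bf X}^{(i)}\ra| .
\]
Given the past, $w$ is centered Gaussian with covariance at most $I_m$. If $|z|^2>K_0m$, the verdict is $1$. Otherwise the listener becomes the speaker, with the vector $z/|z|$. After $T$ rounds without a verdict, the verdict is $0$.

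If $\Gamma=0$, then each $z$ is standard Gaussian, and Chebyshev's inequality gives $F(0)\le1/3$. Now let $\Gamma\in\mathcal C_\sigma$. Let $s_t$ be the absolute inner product, after round $t$, of the current unit vector with the corresponding member of a fixed leading pair of singular vectors. With probability at least $2/3$, three things hold. First, $s_0\ge c_0/\sqrt m$ for an absolute constant $c_0$. Second, $\omega\ge\sqrt b/2$ in every round. Third, for every $t$, the component of $w$ along the leading singular vector in round $t$ is at most $10\cdot2^{t-1}$ in absolute value. The last two follow from Chebyshev's inequality. On this event, as long as no verdict has been given,
\[
s_t\ge\frac{K_0\sqrt m\,s_{t-1}/2-10\cdot2^{t-1}}{\sqrt{K_0m}} .
\]
For large $K_0$, induction gives $s_t\ge2^tc_0/\sqrt m$. This exceeds $1$ at $t=T$, so the verdict $1$ must have been given. $\qed$

\section{Three illustrations \label{illus}}

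\subsection{Estimating the Procrustean fitting-error}

Center the full data matrices, scale them to Frobenius norm $\sqrt m$, and let $\epsilon^2$ be their square Procrustean fitting-error, as in \cite{FSPP}. When $\Gamma=\rho W$, Theorem 2 of \cite{FSPP}, with projection dimension $m$, shows that $\epsilon^2/(2m)\to1-\rho$ almost surely. When $\Gamma=0$ the limit is $1$. So, for $\delta\le1/3$ and large $n$, a protocol that estimates $\epsilon^2/(2m)$ to within $\delta$, with probability $3/4$, solves the Board's problem with $\rho=3\delta$. By Theorem \ref{thm:tale}, it uses at least
\[
c\min\{\delta^{-4},\ \sqrt m\,\delta^{-2}\}
\]
bits. Without the minimization over isometries, order $\delta^{-2}$ bits suffice: the scientists compare the signs of shared random projections of their data matrices.

\subsection{A barely sufficient sample}

If $n$ is a large constant multiple of $\nu$, then Theorem \ref{thm:main}(a) gives $B_n\asymp n\min\{n,m\}$. This is the order of the dimension of the space of $m\times n$ matrices modulo isometries of $\R^m$. In this regime, every valid check spends a constant number of bits per degree of freedom of the data.

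\subsection{Partly shared features}

Suppose that $k$ canonical correlations equal $1$ and the others vanish, so that the scientists share $k$ features exactly, in unknown directions. For $k\ge\sqrt m$, Theorem \ref{thm:main}(b) gives $B_\infty\asymp(m/k)^2$. For $k<\sqrt m$, the cost lies between $cm$ and $Km\log m$.

\section{Summary and discussion}

The incommensurability phenomenon shows that one natural way of comparing separately processed data sets can fail. Theorem \ref{thm:main} gives the cost of every way that succeeds. For Gaussian data with a given total squared correlation, the cost is $\min\{\nu^2,\nu\sqrt m+m\nu^2/n\}$ up to absolute constants. An unknown isometry is a hardest case, and in that case interaction saves at most a constant factor over a single message.

Three questions remain. When a few canonical correlations dominate, the bounds of Theorem \ref{thm:main}(b) differ by a factor of up to $\log m$, and we have not closed this gap. Our lower bounds apply when the scientists may only send simultaneous reports to the Board, but our protocols let one scientist hear from the other, so simultaneous reports may cost more. Finally, we have assumed equal dimensions and known marginal covariances. The lower bounds persist when the marginal covariances are unknown, but the upper bounds for a limited sample would need a new argument.

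\end{document}
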